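\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Nonexistence and Chattering of Equilibrium Portfolios under\\
Utility-Variance Analysis with Nonconvex Trading Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the utility-variance criterion on log returns, Cao, Liang, Wang and Yu obtained a time-consistent equilibrium in bounded elliptic factor markets when the portfolio is constrained to a compact convex set. We show that convexity cannot be removed. If a compact constraint set has a gap with positive midpoint, then for every nonzero correlation, every horizon and all constant preference parameters, there is such a market in which no adapted strategy is an equilibrium. The same market has approximate equilibria with arbitrarily small error. Hence a compact long-only constraint set admits an equilibrium in every factor market if and only if it is convex. In a Black--Scholes market, by contrast, an equilibrium exists for every compact constraint set. For a class of two-point sets we find a critical horizon $T_*$ beyond which there is a continuum of equilibria. None of them is a function of time and the current values of the driving Brownian motions, and each switches position infinitely often. Their expected utilities form a set of diameter $(T-T_*)^{2+o(1)}$ as $T\downarrow T_*$.
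\end{abstract}

\section{Introduction}

Trading constraints are often nonconvex. Minimum position sizes and finite menus of portfolios are two examples. For expected utility this causes little difficulty: \citet{HIM} and \citet{CH} construct optimal strategies under constraints that are merely closed. When two positions tie, they give the same continuation value, and either may be chosen.

A time-inconsistent investor is in a different situation, because her earlier selves care how she resolves a tie. We study this issue for the criterion
\begin{equation}\label{eq:J}
J(t,\pi)=-\frac1\zeta\E_t\big[e^{-\zeta(R^\pi_T-R^\pi_t)}\big]-\frac\gamma2\mathrm{Var}_t\big[R^\pi_T-R^\pi_t\big],
\end{equation}
where $R^\pi$ is log wealth and $\zeta,\gamma>0$ are constants. The criterion was introduced by \citet{CLWY}, following the mean-variance analysis of log returns in \citet{DJKX}. They work in a factor market with correlation $\rho$. They prove existence of an open-loop equilibrium when $\rho=0$ and trading is unconstrained, and for every $\rho$ when the portfolio lies in a compact convex set $A$. For the remaining unconstrained case they construct an approximate equilibrium. We ask how far the assumption on $A$ can be weakened.

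Our first result is that, for long-only constraints, convexity is exactly what is needed. Let $A$ be compact with a gap whose midpoint is positive, and let $\rho\ne0$. Theorem \ref{thm:none} constructs a factor market, satisfying the assumptions of \citet[Section 4]{CLWY}, in which \emph{no adapted strategy} is an equilibrium. The coefficients are piecewise smooth. If $A$ consists of two nonzero points, they can be taken smooth (Proposition \ref{prop:smooth}). The market of Theorem \ref{thm:none} has approximate equilibria with every positive error, so even a vanishing approximation error does not imply that an equilibrium exists.

It would not be enough to find a market in which the natural candidate must mix two positions, since a random strategy can imitate mixing. Our second result makes this precise. In a Black--Scholes market an equilibrium exists for every compact $A$ (Theorem \ref{thm:bs}). When mixing is called for, future selves react to the path of the stock price. This creates a hedging demand that makes the current self strictly prefer the position assigned to her. For two-point sets satisfying the explicit condition \eqref{eq:two}, Theorem \ref{thm:chatter} shows that such behavior is unavoidable beyond a critical horizon $T_*$. No equilibrium is then a function of $(t,B_t,\bar B_t)$, every equilibrium switches infinitely often, and the equilibrium utilities spread at the rate $(T-T_*)^{2+o(1)}$.

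We next compare these results with earlier work. In discrete time, \citet{PY} showed that a consistent plan depending only on the current state may not exist, and \citet{G} restored existence by allowing dependence on the history. The recent literature obtains existence by relaxing the controls; see \citet{BHWZ} and \citet{WYZZ}. The closest counterexample we know is due to \citet{LMW}. For non-exponential discounting and degenerate dynamics, they show that an equilibrium with a continuous value field may not exist, while under ellipticity they obtain a relaxed feedback equilibrium without convexity. Our market is nondegenerate, our strategies are not relaxed, and we exclude all adapted strategies with no regularity requirement. In terms of backward stochastic differential equations (BSDEs), the system of \citet{FdR} has no solution because one component explodes. Here all values are bounded, and the obstruction is a discontinuity of the generator. Approximate equilibria in continuous time are also studied by \citet{DWZ}.

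Two ideas in the Black--Scholes construction are borrowed. Sliding at a discontinuity of a differential equation goes back to \citet{F}. Keeping continuation values inside a set by tangential noise is the method of stochastic viability \citep{ADP}, which \citet{S} used to provide incentives in continuous-time games. What is specific to \eqref{eq:J} is a family of such sets that shrinks to a point, together with a matching estimate for all equilibria (Lemma \ref{lem:rigid}).

Section \ref{sec:form} sets up the problem, and Section \ref{sec:char} characterizes equilibria for an arbitrary compact constraint. Section \ref{sec:none} constructs the markets without equilibrium. Section \ref{sec:bs} treats the Black--Scholes market, and Section \ref{sec:concl} concludes. The appendix proves Lemma \ref{lem:rigid}.

\medskip\noindent
\textbf{Notations}: $B$ and $\bar B$ are Brownian motions with correlation $\rho\in[-1,1]$, and $\mathbb F$ is their augmented filtration on $[0,T]$. Let $W$ be a standard Brownian motion generating $\mathbb F$ with first component $B$. It is two-dimensional unless $|\rho|=1$. A superscript $1$ denotes the first component of a vector. For a continuous semimartingale $U$, $\cD U$ is the density of the absolutely continuous part of its drift. Relations between processes hold $\md t\otimes\md\mathbb P$-a.e. The constant $C$ may change from line to line.

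\section{Problem Formulation}\label{sec:form}

The market has a bond with interest rate $r$ and a stock with $\md S_t=S_t(\mu_t\md t+\sigma_t\md B_t)$. Put $\theta=(\mu-r)/\sigma$. A \emph{factor market} is one that satisfies the following conditions, which are Assumptions 4.1 and 4.2 of \citet{CLWY}.

\begin{assumption}
The coefficients $r,\mu,\sigma$ and $1/\sigma$ are bounded Borel functions of $(t,X_t)$, with $\mu>r>0$ and $\sigma>0$. The factor solves $\md X_t=m(t,X_t)\md t+\nu(t,X_t)\md\bar B_t$, where $m,\nu,1/\nu$ are bounded and $m,\nu$ are uniformly Lipschitz in $x$.
\end{assumption}

Fix a nonempty compact set $A\subset\mR$, and let $\Pi_A$ be the set of progressively measurable $A$-valued processes. For $\pi\in\Pi_A$ write $u=\sigma\pi$, and define
\[
f(u)=r+\theta u-\tfrac12u^2,\qquad g(u)=f(u)-\tfrac\zeta2u^2 .
\]
Log wealth satisfies $\md R^\pi_t=f_t(u_t)\md t+u_t\md B_t$. For an $\mathcal F_t$-measurable $A$-valued random variable $a$, let $\pi^{t,\varepsilon,a}$ equal $a$ on $[t,t+\varepsilon)$ and $\pi$ elsewhere.

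\begin{definition}
Let $\Xi\ge0$. A strategy $\pi\in\Pi_A$ is an approximate equilibrium with error $\Xi$ if, for every $t\in[0,T)$ and every such $a$,
\[
\limsup_{\varepsilon\downarrow0}\frac{J(t,\pi^{t,\varepsilon,a})-J(t,\pi)}{\varepsilon}\le\Xi\quad\text{a.s.}
\]
It is an equilibrium if this holds with $\Xi=0$.
\end{definition}

For $\Xi=0$ this is the definition in \citet[Section 4.2]{CLWY}. To avoid choosing versions of conditional expectations, we read the upper limit along every deterministic sequence $\varepsilon\downarrow0$.

A \emph{gap} of $A$ is an interval $(a_-,a_+)$ that is disjoint from $A$ and has endpoints $a_-<a_+$ in $A$. Once a gap is fixed, we write
\[
a_0=\frac{a_-+a_+}2,\qquad u^\pm=\sigma a_\pm,\qquad c=\sigma a_0,\qquad \kappa=\theta-(1+\zeta)c .
\]

\section{A Characterization of Time-Consistent Equilibria}\label{sec:char}

For $\pi\in\Pi_A$, let
\[
P_t=\E_t\big[e^{-\zeta(R_T^\pi-R_t^\pi)}\big],\qquad M_t=\E_t[R_T^\pi-R_t^\pi].
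\]
These are $e^{-\zeta Y}$ and $\tilde Y$ in \citet{CLWY}. The processes $P$, $1/P$ and $M$ are bounded uniformly in $\pi$. Since $e^{-\zeta R^\pi}P$ and $R^\pi+M$ are martingales,
\begin{equation}\label{eq:bsde}
\left\{\begin{aligned}
\md P&=\zeta\big(g(u)P+up^1\big)\md t+p\cdot\md W,& P_T&=1,\\
\md M&=-f(u)\md t+q\cdot\md W,& M_T&=0.
\end{aligned}\right.
\end{equation}
It\^o's formula for $P^2$ and $M^2$ shows that $p,q\in L^2(\md t\otimes\md\mathbb P)$. Conversely, a bounded solution of \eqref{eq:bsde} makes the same two processes martingales, so it is the pair associated with $\pi$. Set
\[
D=(1+\zeta)P+\gamma,\qquad w=\frac{\theta P+p^1-\gamma q^1}{D}.
\]

\citet{CLWY} characterize equilibria for convex $A$ by using small deviations. These are not available for general $A$, so we compute the exact gain from a deviation.

\begin{theorem}\label{thm:char}
A strategy $\pi\in\Pi_A$ is an equilibrium if and only if, a.e., $u$ is a point of $\sigma A$ nearest to $w$. It is an approximate equilibrium with error $\Xi$ if $\frac D2\big(|u-w|^2-\mathrm{dist}(w,\sigma A)^2\big)\le\Xi$ a.e.
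\end{theorem}

\begin{proof}
Fix $t$ and $a$. Put $u'=\sigma a$, and let $R$ and $R'$ be log wealth under $\pi$ and $\pi^{t,\varepsilon,a}$. By It\^o's formula for $e^{-\zeta(R'_s-R_t)}P_s$, the first term of $J$ changes by
\[
\E_t\int_t^{t+\varepsilon}e^{-\zeta(R'_s-R_t)}\big[P(g(u')-g(u))+(u'-u)p^1\big]\md s,
\]
and $\E_t|e^{-\zeta(R'_s-R_t)}-1|^2\le C\varepsilon$ on this interval. For the variance, we have
\[
R_T-\E_tR_T=\int_t^T(u\,\md B+q\cdot\md W),\qquad
R'_T-R_T=\int_t^{t+\varepsilon}(u'-u)\md B+\xi,
\]
where $\xi$ is $\mathcal F_{t+\varepsilon}$-measurable and $|\xi|\le C\varepsilon$. Define $H(v)=Pg(v)+vp^1-\frac\gamma2(v+q^1)^2$. The It\^o isometry and the Cauchy--Schwarz inequality give
\[
\Big|J(t,\pi^{t,\varepsilon,a})-J(t,\pi)-\E_t\!\int_t^{t+\varepsilon}\!\big(H(u')-H(u)\big)\md s\Big|
\le C\varepsilon\Big(\E_t\!\int_t^{t+\varepsilon}\!(1+|p|^2+|q|^2)\md s\Big)^{1/2}.
\]
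The right-hand side is $o(\varepsilon)$ a.s. Moreover, $H(v)+\frac D2(v-w)^2$ does not depend on $v$. This proves both sufficiency statements.

For necessity, fix a constant $a\in A$ and put $G=H(\sigma a)-H(u)$. By Lebesgue differentiation in $L^1(\Omega)$, for a.e.\ $t$ we have $\varepsilon^{-1}\E_t\int_t^{t+\varepsilon}G_s\md s\to G_t$ in $L^1$, and hence a.s.\ along a sequence. Thus $G\le0$ a.e. Now let $a$ run through a countable dense subset of $A$.
\end{proof}

For a fixed gap, the choice between $u^+$ and $u^-$ is governed by the sign of
\begin{equation}\label{eq:h}
h=D(w-c)=\kappa P-\gamma c+p^1-\gamma q^1 .
\end{equation}

We shall compare equilibria with a mixture of these two positions. Given a progressively measurable weight $\lambda\in[0,1]$, let $\bar u=\lambda u^++(1-\lambda)u^-$, and let $\bar f,\bar g$ be the corresponding averages of $f(u^\pm),g(u^\pm)$. Then
\begin{equation}\label{eq:affine}
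f(u)-\bar f=(\theta-c)(u-\bar u),\qquad g(u)-\bar g=\kappa(u-\bar u)\qquad\text{for }u\in\{u^-,u^+\}.
\end{equation}
A \emph{reference pair} for $\lambda$ consists of a positive deterministic function $P^0$ and a bounded process $M^0$ such that
\[
\md P^0=\zeta\bar gP^0\md t,\qquad \md M^0=-\bar f\md t+q^0\cdot\md W,\qquad q^0\text{ is bounded}.
\]
We define $D^0,w^0,h^0$ from $(P^0,0,q^0)$ just as $D,w,h$ are defined from $(P,p,q)$. The next lemma is the main estimate of the paper.

\begin{lemma}\label{lem:rigid}
Let $X=\bar B$, and let $(P^0,M^0)$ be a reference pair on $[t_0,t_1]$. Suppose that there are an open interval $I$, possibly empty or equal to $\mR$, and constants $\delta>0$, $b\ge0$, such that on $(t_0,t_1)$:
\begin{enumerate}[{\rm(R1)}]
\item if $X\in I$, then $w^0=c$, $\ \delta\le\lambda\le1-\delta$, $\ |\kappa|\ge\delta$ and $\theta-c=b\zeta\kappa P^0$;
\item if $X\notin I$, then $\lambda=1$, and $u^+$ is the unique nearest point in $\sigma A$ to each number within $\delta$ of $w^0$.
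\end{enumerate}
Let $\pi$ be an equilibrium with $(P_{t_1},M_{t_1})=(P^0_{t_1},M^0_{t_1})$.
\begin{enumerate}[{\rm(i)}]
\item If $b=0$, then $(P,M)=(P^0,M^0)$ on $[t_0,t_1]$.
\item For any $b\ge0$ and $\alpha>0$, we have $|P_t-P_t^0|\le C_\alpha(t_1-t)^{2-\alpha}$ for $t\in[t_0,t_1)$ with $t_1-t\le\tau_0$.
\end{enumerate}
The constants $\tau_0>0$ and $C_\alpha$ depend only on $\alpha,\delta,b,\zeta,\gamma,A$, the gap, and bounds on $T$, the coefficients, $P^0$, $1/P^0$ and $q^0$.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Nonexistence of Equilibria in the Factor Model}\label{sec:none}

The main result of this section is the following.

\begin{theorem}\label{thm:none}
Let the compact set $A$ have a gap with midpoint $a_0>0$. For all $\zeta,\gamma,T>0$ and all $\rho\in[-1,1]\setminus\{0\}$, there is a factor market with $X=\bar B$ in which no $\pi\in\Pi_A$ is an equilibrium. In this market, approximate equilibria exist with every error $\Xi>0$.
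\end{theorem}

\begin{corollary}
Fix $\zeta,\gamma,T>0$ and $\rho\ne0$. A nonempty compact set $A\subset[0,\infty)$ admits an equilibrium in every factor market if and only if it is convex.
\end{corollary}

\begin{proof}
Existence in every factor market for compact convex $A$ is the result of \citet[Section 4.2]{CLWY}. A nonconvex compact subset of $[0,\infty)$ has a gap with positive midpoint, so Theorem \ref{thm:none} applies.
\end{proof}

We construct the markets by prescribing a reference pair and solving for the coefficients. Take $\nu=1$, $X_0=0$ and $r_0=\log(1+1/\zeta)/(\zeta T)$. Suppose that bounded functions $\sigma,\theta,\lambda,m,F$ of $(t,x)$ are given, with $F_x$ bounded and
\begin{equation}\label{eq:F}
F_t+\tfrac12F_{xx}+mF_x=-\tfrac\zeta2\bar v,\qquad F(T,\cdot)=0,\qquad
\bar v:=\sigma^2\big(\lambda a_+^2+(1-\lambda)a_-^2\big).
\end{equation}
Define
\begin{equation}\label{eq:r}
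r=r_0-\theta\bar u+\tfrac{1+\zeta}2\bar v,\qquad \mu=r+\sigma\theta .
\end{equation}
Then $\bar g=r_0$ and $\bar f=r_0+\zeta\bar v/2$. Therefore
\[
P^0_t=e^{-\zeta r_0(T-t)},\qquad M^0_t=r_0(T-t)+F(t,X_t)
\]
is a reference pair with terminal value $(1,0)$. The choice of $r_0$ gives $D^0\ge\zeta+\gamma$. Put
\[
k=-\gamma\rho F_x,\qquad \sigma_*=\frac{k}{a_0(\gamma+\zeta P^0)} .
\]
Then $w^0=(\theta P^0+k)/D^0$, and \eqref{eq:h} gives
\begin{equation}\label{eq:h0}
\kappa=-\zeta c,\qquad h^0=a_0(\gamma+\zeta P^0)(\sigma_*-\sigma)\qquad\text{wherever }\theta=c .
\end{equation}
The condition $\theta=c$ says that the positions $a_-$ and $a_+$ have the same expected log growth.

\subsection{A smooth market for two-point constraints}

We begin with a case that shows the mechanism and does not need Lemma \ref{lem:rigid}.

\begin{proposition}\label{prop:smooth}
Let $A=\{a_-,a_+\}$ with $a_0>0$ and $a_-\neq0$. For all $\zeta,\gamma,T>0$ and $\rho\ne0$, there is a factor market without equilibrium whose coefficients have bounded derivatives of all orders.
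\end{proposition}

\begin{proof}
For small $\varepsilon>0$, let $v=\varepsilon^2(2-\mathrm{sgn}(\rho)\sin x)$. Let $F$ be the bounded solution of $F_t+\frac12F_{xx}=-\frac\zeta2v$ with $F(T,\cdot)=0$. Then
\begin{equation}\label{eq:k}
k(t,x)=\gamma\zeta|\rho|\varepsilon^2\big(1-e^{-(T-t)/2}\big)\cos x .
\end{equation}
For small $\varepsilon$ we have $\sigma_*<\sqrt v/|a_-|$ everywhere. Choose a smooth cutoff $0\le\chi\le1$ with compact support in $(0,T)\times(-1,1)$ that equals $1$ on a nonempty open set. Choose a smooth function $0\le\lambda\le\frac12$, not identically zero, with support in that set. Define
\[
\sigma=(1-\chi)\frac{\sqrt v}{|a_-|}+\chi\sigma_*,\qquad\theta=c=a_0\sigma,\qquad m=\frac{\zeta(v-\bar v)}{2F_x}.
\]
On the support of $\chi$ we have $\sigma_*>0$ and $F_x\ne0$. Off that support $\bar v=v$, and we set $m=0$. Thus \eqref{eq:F} holds, and \eqref{eq:r} gives $r=r_0+O(\varepsilon^2)>0$. This defines a smooth factor market. By \eqref{eq:h0}, $h^0\le0$ everywhere and $h^0=0$ where $\lambda>0$.

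Suppose that $\pi$ is an equilibrium. Since $f(u^+)=f(u^-)$, we have $M=M^0$. Put $\Delta=P-P^0$. By \eqref{eq:bsde} and \eqref{eq:affine},
\begin{equation}\label{eq:scalar}
\cD\Delta=\zeta P^0\kappa(u-\bar u)+\zeta g(u)\Delta+\zeta up^1,\qquad\Delta_T=0 .
\end{equation}
Theorem \ref{thm:char} gives $(u-\bar u)h\ge0$, while $(u-\bar u)h^0\le0$. Hence $(u-\bar u)(\kappa\Delta+p^1)\ge0$.

Fix a sign $\iota=\pm1$ and $\epsilon>0$. Where $\iota\Delta\ge\epsilon$, either $|p^1|\ge|\kappa|\epsilon$ or $\iota\kappa(u-\bar u)\ge0$. In both cases
\[
\iota\cD\Delta\ge-C\iota\Delta-C_\epsilon|p|,
\]
with $C$ independent of $\epsilon$. After a Girsanov change of measure with bounded kernel, $e^{Ct}\iota\Delta_t$ is a submartingale for as long as $\iota\Delta\ge\epsilon$. Starting at any time and stopping when $\iota\Delta\le\epsilon$, we obtain $\iota\Delta\le e^{CT}\epsilon$. Thus $\Delta=0$ and $p=0$, and \eqref{eq:scalar} forces $u=\bar u$. This is impossible where $0<\lambda(t,X_t)<1$. That set has positive measure, because the law of $X$ is equivalent to Wiener measure.
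\end{proof}

\subsection{General constraint sets}

If $A$ has further points, an equilibrium could use them to change $M$, and the problem is no longer scalar. Lemma \ref{lem:rigid} rules this out.

\begin{proof}[Proof of Theorem \ref{thm:none}]
\emph{Step 1: the market.} Take $m=0$. Let $v=\varepsilon^2(2-\mathrm{sgn}(\rho)\sin x)$ for $t>T/2$, and let $v=v_0$ for $t\le T/2$, where the constant $v_0$ is chosen below. Let $F$ be the bounded solution of $F_t+\frac12F_{xx}=-\frac\zeta2v$ with $F(T,\cdot)=0$. The function $k$ does not depend on $v_0$. It is given by \eqref{eq:k} for $t\ge T/2$, and it equals $e^{-(T/2-t)/2}k(T/2,x)$ for $t\le T/2$. In particular, $|k|\le k(T/2,0)$.

Put $a_1=\sqrt{(a_-^2+a_+^2)/2}$. Since $|a_-|<a_+$, we have $a_0<a_1<a_+$. Set
\[
v_0=a_1^2\,\sigma_*(T/2,0)^2 .
\]
Then $v_0=O(\varepsilon^4)$, so $v\ge v_0>0$ for small $\varepsilon$.

On a box $O=(T/2-d,T/2)\times(-d,d)$, take $\sigma=\sigma_*$ and $\theta=c$, and define $\lambda$ by the equation $\bar v=v_0$. This gives $\lambda=\frac12$ at $(T/2,0)$. We choose $d$ so small that, on $O$, $\sigma_*$ is bounded away from zero and $\frac14\le\lambda\le\frac34$.

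Off $O$, fix $\vartheta\in(a_0/a_1,1)$ and take
\[
\lambda=1,\qquad \sigma=\frac{\sqrt v}{a_+},\qquad \theta=\frac{\vartheta\sqrt v\,D^0-k}{P^0}.
\]
Here $\theta>0$, because
\[
\vartheta\sqrt v\,D^0>a_0\,\sigma_*(T/2,0)\,(\zeta+\gamma)\ge k(T/2,0).
\]
Now $\bar v=v$ everywhere, so \eqref{eq:F} holds. Formula \eqref{eq:r} gives $r=r_0+O(\varepsilon^2)>0$ for small $\varepsilon$. We have therefore defined a factor market.

\emph{Step 2: there is no equilibrium.} On $O$, condition (R1) holds with $b=0$, by \eqref{eq:h0}. Off $O$, we have
\[
c=\frac{a_0}{a_+}\sqrt v<w^0=\vartheta\sqrt v<u^+=\sqrt v ,
\]
with uniform margins, so (R2) holds. Suppose that $\pi$ is an equilibrium. Apply Lemma \ref{lem:rigid}(i) on $[T/2,T]$ with $I=\emptyset$, and then on $[T/2-d,T/2]$ with $I=(-d,d)$. On the latter interval we obtain $(P,M)=(P^0,M^0)$, and hence $p=0$, $w=w^0$ and $g(u)=\bar g$. When $(t,X_t)\in O$, Theorem \ref{thm:char} gives $u\in\{u^-,u^+\}$, whereas \eqref{eq:affine} gives $u=\bar u$. This contradicts $\frac14\le\lambda\le\frac34$.

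\emph{Step 3: approximate equilibria.} Let $\pi^n_t=a_+$ if the fractional part of $nt$ is less than $\lambda(t,X_t)$, and let $\pi^n_t=a_-$ otherwise. Then $f(u^n)=\bar f$, so $M^n=M^0$. Also $P^n_t-P^0_t=\Delta^n(t,X_t)$, where
\[
\Delta^n_t+\tfrac12\Delta^n_{xx}=\zeta g(u^n)\Delta^n+\zeta\rho u^n\Delta^n_x+\zeta P^0\kappa(u^n-\bar u),\qquad\Delta^n(T,\cdot)=0 .
\]
The last term is uniformly bounded, is supported in $O$, and tends weakly to zero. Its heat potential and the $x$-derivative of that potential therefore tend to zero pointwise. They are equicontinuous and decay as $|x|\to\infty$ uniformly in $n$, so the convergence is uniform. Duhamel's formula and Gronwall's inequality with kernel $1+(s-t)^{-1/2}$ now give $\Delta^n,\Delta^n_x\to0$ uniformly. Hence $w^n\to w^0$ uniformly. Since $u^n$ is a nearest point to $w^0$, Theorem \ref{thm:char} shows that the error of $\pi^n$ tends to zero.
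\end{proof}

\section{Equilibria in the Black--Scholes Model}\label{sec:bs}

In this section $r,\mu,\sigma$ are constants with $\mu>r>0$ and $\sigma>0$, and $\rho$ is arbitrary. The factor plays no role, and we take $X=\bar B$.

\begin{theorem}\label{thm:bs}
In the Black--Scholes market, an equilibrium exists for every nonempty compact $A$ and every $T>0$.
\end{theorem}

For the second result, let $A=\{a_-,a_+\}$ and assume that
\begin{equation}\label{eq:two}
0<c<\frac{\theta}{1+\zeta+\gamma},\qquad g(u^-)<0<g(u^+).
\end{equation}
Define
\[
P_*=\frac{\gamma c}{\kappa}\in(0,1),\qquad T_*=\frac{\log(1/P_*)}{\zeta g(u^+)} .
\]
For example, take $r=0.017$, $\sigma=0.15$, $\theta=0.273$ and $\zeta=\gamma=1$, which are values used in \citet[Section 6]{CLWY}. Then $A=\{-\frac12,\frac32\}$ satisfies \eqref{eq:two}, and $T_*\approx17.8$.

\begin{theorem}\label{thm:chatter}
Let $A=\{a_-,a_+\}$ satisfy \eqref{eq:two}. If $T\le T_*$, then $\pi\equiv a_+$ is the only equilibrium, up to null sets. If $T>T_*$ and $t_*=T-T_*$, the following statements hold.
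\begin{enumerate}[{\rm(i)}]
\item No equilibrium is a Borel function of $(t,B_t,\bar B_t)$. If $\rho=0$, no equilibrium is adapted to the filtration of $\bar B$.
\item Every equilibrium equals $a_+$ a.e.\ after $t_*$. Almost surely, it takes each of the values $a_-$ and $a_+$ on a set of positive measure in every interval $(t,t_*)$.
\item The set of time-zero expected utilities $-P_0/\zeta$ of equilibria contains a nondegenerate interval. Its diameter is $(T-T_*)^{2+o(1)}$ as $T\downarrow T_*$.
\end{enumerate}
\end{theorem}

\subsection{Construction of chattering equilibria}

Consider a gap of a compact set $A$ and a number $P_*>0$ such that
\begin{equation}\label{eq:slide}
\kappa P_*=\gamma c>0,\qquad g(u^-)<0<g(u^+).
\end{equation}
Then $0<c<\theta/(1+\zeta)$. Since $g\ge r>0$ on $[0,\theta/(1+\zeta)]$, it follows that $u^-<0<u^+$. Choose $\lambda\in(0,1)$ with $\bar g=0$. For $t_*>0$ and $M_*\in\mR$, the pair
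\begin{equation}\label{eq:ref}
P^0_t=P_*,\qquad M^0_t=M_*+\bar f\,(t_*-t)
\end{equation}
is a reference pair on $[0,t_*]$. It satisfies (R1) with $I=\mR$ and $b=(\theta-c)/(\zeta\kappa P_*)>0$. Put $\beta=1+\gamma b$.

\begin{lemma}\label{lem:tube}
Assume \eqref{eq:slide}, and let $n>2$ be real. There is $\ell_0>0$, independent of $t_*$, with the following property. Let $\ell(t)=\varepsilon(t_*-t)^n$, where $0<\varepsilon\le1$ and $\ell(0)\le\ell_0$. For every $P_0$ with $|P_0-P_*|\le\ell(0)$, there are a progressively measurable $u\in\{u^-,u^+\}$ and a bounded solution $(P,M)$ of the equations in \eqref{eq:bsde} on $[0,t_*)$ such that $P$ starts at $P_0$, $u$ is the point of $\sigma A$ nearest to $w$, and $(P_t,M_t)\to(P_*,M_*)$ as $t\uparrow t_*$.
\end{lemma}

\begin{proof}
We regard $u\in\{u^-,u^+\}$ and $p,\varphi\in\mR$ as controls for the forward system
\begin{equation}\label{eq:fwd}
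\md\Delta=\zeta\big(g(u)(P_*+\Delta)+up\big)\md t+p\,\md B,\qquad
\md\Phi=b\zeta\big(g(u)\Delta+up\big)\md t+\varphi\,\md B .
\end{equation}
By \eqref{eq:affine}, $f(u)=\bar f+b\zeta P_*g(u)$. Hence $P=P_*+\Delta$ and $M=M^0+\Phi-b\Delta$ solve the equations in \eqref{eq:bsde}, and
\[
h=\kappa\Delta+\psi,\qquad\psi:=\beta p-\gamma\varphi .
\]
Below, $\Delta$ and $h$ are uniformly small, so $P>0$ and $w\in(u^-,u^+)$. Since $u^-<0<u^+$, the nearest-point condition then follows from $uh>0$.

\emph{Step 1: a shrinking region.} Choose $\frac12<\alpha_0<\alpha_1<\alpha_2<1-\frac1n$ and an integer $j\ge2$ with $(2\alpha_0-1)(2j-1)\ge1$. Put $z_i=\ell^{\alpha_i}$. We have $|\ell'|\le n\ell^{1-1/n}$. Thus, uniformly in $t$ as $\ell_0\to0$,
\[
\ell+|\ell'|=o(z_2),\qquad z_2=o(z_1),\qquad z_1=o(z_0),\qquad (z_0^2/\ell)^{2j-1}\le\ell .
\]
Define coordinates $(\xi,\eta)$ and a function $V$ by
\[
\Delta=\ell(\xi+2\eta),\qquad \Phi=\frac{4\beta}{\gamma}\ell\eta-\int_t^{t_*}z_1\,\md s,\qquad V=\xi^{2j}+\eta^2 .
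\]
Start at $\eta=0$ and $\xi=(P_0-P_*)/\ell(0)$. It suffices to keep $V\le1$ and $uh>0$ on $[0,t_*)$.

For $|z|\le z_0$, consider the feedback
\begin{equation}\label{eq:tang}
p=z(\eta-2j\xi^{2j-1}),\qquad\varphi=-\frac{4\beta}\gamma zj\xi^{2j-1},\qquad\text{for which}\quad\psi=\beta z(\eta+2j\xi^{2j-1}).
\end{equation}
The diffusion coefficient of $(\xi,\eta)$ is then $(z/\ell)(\eta,-j\xi^{2j-1})$, so $V$ has no martingale part. On $\{V=1\}$, It\^o's formula gives
\[
\ell\,\cD V=2j\xi^{2j-1}\big(\zeta P_*g(u)+o(1)\big)+\frac{\gamma\eta}{2\beta}(b\zeta up-z_1)
+O\big(\ell+|\ell'|+\xi^{2j-2}z_0^2/\ell\big).
\]
At a boundary point we take $u=u^+$ if $\xi\le0$ and $u=u^-$ if $\xi>0$. Then $\xi g(u)\le0$, and Young's inequality yields a constant $c_1>0$ such that
\begin{equation}\label{eq:DV}
\ell\,\cD V\le-c_1|\xi|^{2j-1}+\frac{\gamma\eta}{2\beta}(b\zeta up-z_1)+o(z_1).
\end{equation}

\emph{Step 2: the choice of $z$ on the boundary.} Put $d=\eta+2j\xi^{2j-1}$. If $V=1$ and $d=0$, then $\xi\eta<0$ and $2|\eta|>|\xi|$. Indeed, otherwise $|\eta|\le\frac12$ and $\xi^{2j}\le|\eta|/(2j)\le\frac14$, which gives $V<1$. By compactness, there is $\delta>0$, depending only on $j$, with the following two properties on $\{V=1\}$:
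\begin{itemize}
\item if $|d|<\delta$, then $|\xi|\ge\delta$ and $\xi(\xi+2\eta)<0$;
\item if $|\xi|<\delta$, then $\eta$ and $\eta\pm2j\xi^{2j-1}$ have the same sign and modulus at least $\frac12$.
\end{itemize}
If $|d|<\delta$, take $z=0$. Then $h=\kappa\ell(\xi+2\eta)$ has the sign of $-\xi$, which is the sign of $u$. If $|d|\ge\delta$, take $|z|=z_2$ when $\eta\ge0$ and $|z|=z_0$ when $\eta<0$, and choose the sign of $z$ so that $u\psi>0$. Since $\kappa\Delta=o(|\psi|)$, we again have $uh>0$.

We check that $\cD V<0$ when $\ell_0$ is small. If $|\xi|\ge\delta$, the first term in \eqref{eq:DV} dominates. If $|\xi|<\delta$ and $\eta>0$, then $up=o(z_1)$, and the second term is at most a negative multiple of $z_1$. If $|\xi|<\delta$ and $\eta<0$, then $p$, $\psi$ and $u$ have the same sign and $|p|\ge z_0/2$. The second term is then at most a negative multiple of $z_0$.

\emph{Step 3: patching.} Fix a boundary point $(t,\Delta,\Phi)$ with $t<t_*$. Keep its value of $u$ and its choice of the function $z\in\{0,\pm z_0,\pm z_2\}$. The smooth feedback \eqref{eq:tang} then satisfies $uh>0$ and $\cD V<0$ in a neighborhood of the point, so $V$ decreases along paths there. Around an interior point, take a neighborhood contained in $\{V<1\}$ and use $u=u^+$, $p=z_0$, $\varphi=0$, for which $uh>0$.

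For $t'<t_*$, finitely many such neighborhoods cover the compact set $\{t\le t',\,V\le1\}$. Choose $\varrho>0$ so that every closed $\varrho$-ball centered in this set lies in one of them. From the current point, run the feedback of the first such neighborhood until $(t,\Delta,\Phi)$ has moved a distance $\varrho$ or time $t'$ is reached, and repeat. Each step is a strong solution and preserves $V\le1$. The coefficients are bounded, so the path would have a limit at any accumulation time of the steps. This is impossible, because each completed step moves it by $\varrho$. Continuing along a sequence $t'\uparrow t_*$ completes the construction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bs}]
For a deterministic strategy we have $p=q=0$. With $y(\tau)=-\zeta^{-1}\log P_{T-\tau}$, the equilibrium condition reads
\[
y'=g(u),\qquad y(0)=0,\qquad u\in\sigma A\text{ is nearest to }\frac{\theta}{1+\zeta+\gamma e^{\zeta y}} .
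\]
Let $\mathcal G(y)$ be the convex hull of the values of $g$ at the one or two nearest points. This map is bounded and has a closed graph. It is single-valued off a countable set, since $A$ has only countably many gaps. On any interval where $0\notin\mathcal G$, it has a fixed sign and is locally bounded away from zero. Separation of variables therefore gives a strictly monotone solution up to the first time $\tau_*\in[0,\infty]$ at which $0\in\mathcal G(y)$. If $\tau_*\ge T$, we have a deterministic equilibrium.

Otherwise, put $t_*=T-\tau_*$ and $P_*=e^{-\zeta y(\tau_*)}$. If $g$ vanishes at one of the nearest points, hold that position on $[0,t_*)$. If it does not, the two nearest points are the endpoints of a gap. Their midpoint is $c=\theta P_*/((1+\zeta)P_*+\gamma)$, so $\kappa P_*=\gamma c>0$, and \eqref{eq:slide} follows from \eqref{eq:affine}. Apply Lemma \ref{lem:tube} on $[0,t_*)$, with $M_*$ the value of the deterministic solution at $t_*$. The joined pair $(P,M)$ is bounded and continuous, so $e^{-\zeta R}P$ and $R+M$ are martingales on all of $[0,T]$. It is therefore the pair associated with the joined strategy, which is an equilibrium by Theorem \ref{thm:char}.
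\end{proof}

\subsection{Properties of all equilibria}

\begin{proof}[Proof of Theorem \ref{thm:chatter}]
The strategy $\pi\equiv a_+$ has $P_t=e^{-\zeta g(u^+)(T-t)}$, and it has $w>c$ exactly when $T-t<T_*$. Use it as the reference in Lemma \ref{lem:rigid}(i), with $I=\emptyset$, on $[t_0,T]$ for $T-t_0<T_*$. It follows that every equilibrium equals $a_+$ a.e.\ when $T-t<T_*$. Together with Theorem \ref{thm:char}, this settles the case $T\le T_*$.

Let $T>T_*$. Every equilibrium has $P_{t_*}=P_*$ and $M_{t_*}=M_*:=f(u^+)T_*$. We use the reference pair \eqref{eq:ref} and write $\Delta=P-P_*$, $\Phi=M-M^0+b\Delta$. Lemma \ref{lem:rigid}(ii) gives, for $t$ close to $t_*$,
\begin{equation}\label{eq:near}
|\Delta_t|\le C_\alpha(t_*-t)^{2-\alpha}.
\end{equation}

\emph{Proof of (iii).} Lemma \ref{lem:tube} gives an interval of values of $P_0$. For small $t_*$ we may take $\varepsilon=1$ there, so the interval has length $2t_*^n$. This holds for every $n>2$. The matching upper bound is \eqref{eq:near} at $t=0$.

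\emph{Proof of (ii).} Let $E_t$ be the event that $u=u^+$ a.e.\ on $(t,t_*)$, and let
\[
\varsigma=t_*\wedge\inf\Big\{s>t:\int_t^s\one_{\{u=u^-\}}\md s'>0\Big\}.
\]
Under the equivalent measure $\mathbb Q$ with density $\mathcal E(-\zeta\int u\,\md B)_T$, the drift of $P$ is $\zeta g(u)P$. Up to time $\varsigma$, this drift is bounded below by a positive constant. By \eqref{eq:near},
\[
(t_*-t)\,\mathbb Q(E_t)\le\E^{\mathbb Q}[\varsigma-t]\le C\,\E^{\mathbb Q}[P_\varsigma-P_t]=o(t_*-t).
\]
The events $E_t$ increase with $t$, so they are all null. The argument for $u^-$ is the same with the signs reversed.

\emph{Proof of (i).} First suppose that $\rho=0$ and that the equilibrium is adapted to $\bar B$. Then $p^1=q^1=0$, so $h=\kappa\Delta$ and $\Delta g(u)\ge0$ on $[0,t_*]$. Hence $\Delta^2$ is a submartingale that vanishes at $t_*$. This gives $\Delta=0$ and therefore $g(u)=0$, a contradiction.

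Now suppose that the equilibrium is a Borel function of $(t,W_t)$. Then \eqref{eq:bsde} corresponds to linear heat equations with bounded measurable lower-order coefficients. By the $L^p$ theory of such equations \citep[Chapter IV]{LSU} and the It\^o--Krylov formula, $\Delta$ and $\Phi$ are functions of $(t,W_t)$. These functions belong to $W^{1,2}_p$ on unit cylinders, with uniform bounds, for every finite $p$. Their gradients are bounded and continuous.

Let $\partial$ be the derivative in the first space variable, and put $\mathcal L=-\partial_t-\frac12\nabla^2$ and $G=\zeta P_*g(u)$. As in \eqref{eq:fwd},
\[
\mathcal L\Delta=-G+e_1,\qquad\mathcal L\Phi=e_2,\qquad |e_1|+|e_2|\le C(|\Delta|+|\partial\Delta|),
\]
and $h=(\kappa+\beta\partial)\Delta-\gamma\partial\Phi$. Therefore, in the weak sense,
\begin{equation}\label{eq:heq}
\mathcal Lh=-(\kappa+\beta\partial)G+\kappa e_1+\partial(\beta e_1-\gamma e_2),\qquad\mathcal L\partial\Phi=\partial e_2 .
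\end{equation}
Let $\Lambda(h)=\zeta P_*\max\{g(u^+)h,\,g(u^-)h\}\ge0$. Theorem \ref{thm:char} gives $Gh=\Lambda(h)$. It also gives $G\,\partial h=\partial\Lambda(h)$ a.e., since $\partial h=0$ a.e.\ on $\{h=0\}$. With the weight $\varpi(x)=\exp\big(-\frac{\kappa}{2\beta}\sqrt{1+|x|^2}\big)$, we obtain
\[
\big\langle-(\kappa+\beta\partial)G,\ \varpi h\big\rangle=-\kappa\int\varpi\Lambda(h)+\beta\int\partial\big(\varpi\Lambda(h)\big)\le0 .
\]
Put $\mathcal H(t)=\int\varpi\,(h^2+|\partial\Phi|^2)$. Test \eqref{eq:heq} against $\varpi h$ and $\varpi\partial\Phi$, and absorb the derivatives of $h$ and $\partial\Phi$ into the diffusion terms. This gives
\[
-\mathcal H'\le C\mathcal H+C\int\varpi\,(\Delta^2+|\partial\Delta|^2).
\]
Since $|\partial\varpi|\le\frac{\kappa}{2\beta}\varpi$, integration by parts also gives
\[
\int\varpi\Big(\frac{\kappa^2}2\Delta^2+\beta^2|\partial\Delta|^2\Big)\le\int\varpi\,(\kappa\Delta+\beta\partial\Delta)^2
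=\int\varpi\,(h+\gamma\partial\Phi)^2\le C\mathcal H .
\]
Thus $-\mathcal H'\le C\mathcal H$, and $\mathcal H(t_*)=0$. Hence $\mathcal H=0$ and $\Delta=0$. This forces $G=0$, which contradicts \eqref{eq:two}.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

Among compact long-only constraint sets, and for nonzero correlation, the existence theorem of \citet{CLWY} covers exactly those sets for which existence holds in every factor market. Without convexity, approximate equilibria of any accuracy may exist although no equilibrium does. An equilibrium may also exist although none can be found by a Markovian ansatz in the driving Brownian motions.

Our markets without equilibrium use the exact relation $\theta=c$ in the region where two positions tie. We do not claim that nonexistence survives perturbations of the coefficients. We also leave open whether an equilibrium always exists when $\rho=0$, and whether one always exists when every gap of $A$ has a nonpositive midpoint.

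\appendix
\section{Proof of Lemma \ref{lem:rigid}}\label{app}

Put $\beta=1+\gamma b$ and
\[
\Delta=P-P^0,\qquad\Phi=M-M^0+b\Delta,\qquad\Psi=\beta\Delta-\gamma\Phi .
\]
Their martingale integrands are $p$, $\varphi=q-q^0+bp$ and $\psi=\beta p-\gamma\varphi=p-\gamma(q-q^0)$. The process $\Phi$ is chosen so that a switch between $u^-$ and $u^+$ has no leading-order effect on its drift. The process $\Psi$ is chosen so that
\[
h-h^0=\kappa\Delta+\psi^1,\qquad |w-w^0|\le C(|\Delta|+|\psi|).
\]
For $\tau\le t_1-t_0$, let $N(\tau)$ be the essential supremum of $|\Delta|+|\Phi|$ over $[t_1-\tau,t_1]\times\Omega$, and let $\Theta(\tau)=\int_0^\tau N(s)\md s$.

\medskip\noindent
\emph{Step 1: drifts.} We have $P_t=P^0_{t_1}\E_t[e^{-\zeta(R_{t_1}-R_t)}]$ and $M_t-M^0_t=\E_t\int_t^{t_1}(f(u)-\bar f)\md s$. Hence $N(\tau)\le C\tau$.

Choose $\tau_0$ and $\delta_1>0$ small, restrict to $\tau\le\tau_0$, and put $\cB=\{|\psi|\ge\delta_1\}$. Off $\cB$, $w$ is close to $w^0$, and Theorem \ref{thm:char} gives the following two facts.
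\begin{itemize}
\item If $X\notin I$, then $u=u^+=\bar u$.
\item If $X\in I$, then $u\in\{u^-,u^+\}$, and $u=u^\pm$ whenever $\pm(\kappa\Delta+\psi^1)>0$.
\end{itemize}
The drifts are
\[
\cD\Delta=\zeta P^0(g(u)-\bar g)+\zeta g(u)\Delta+\zeta up^1,\qquad \cD\Phi=-(f(u)-\bar f)+b\,\cD\Delta .
\]
Define the bounded process $\Gamma=\beta\zeta P^0\kappa(u-\bar u)$. By \eqref{eq:affine} and (R1),
\begin{equation}\label{eq:drifts}
\begin{gathered}
|\cD\Delta|\le C(1+|p|),\qquad|\cD\Phi|\le C(\one_\cB+b|\Delta|+b|p|),\\
|\cD\Psi-\Gamma|\le C(\one_\cB+|\Delta|+|p|).
\end{gathered}
\end{equation}
Moreover, (R1) gives a constant $c_0>0$ such that $|\Gamma|\ge c_0$ on $\{X\in I\}\setminus\cB$.

\medskip\noindent
\emph{Step 2: a bound on $\Phi$.} Let $t\in[t_1-\tau,t_1]$. It\^o's formula for $\Delta^2+\Phi^2$ gives
\[
\E_t\int_t^{t_1}(|p|^2+|\varphi|^2)\md s\le C\,\E_t\int_t^{t_1}N(t_1-s)(1+|p|)\md s
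\le C\Theta(\tau)+\frac12\E_t\int_t^{t_1}|p|^2\md s .
\]
Since $\one_\cB\le|\psi|^2/\delta_1^2$, it follows from \eqref{eq:drifts} that
\begin{equation}\label{eq:Phi}
|\Phi_t|\le\E_t\int_t^{t_1}|\cD\Phi|\,\md s\le C\Big(\Theta(\tau)+b\sqrt{\tau\Theta(\tau)}\Big).
\end{equation}

\medskip\noindent
\emph{Step 3: $\Phi$ controls $\Delta$ up to a logarithm.} We show that there are $\epsilon_0>0$ and $C$ such that, for $0<\epsilon\le\epsilon_0$ and $L=\log(1/\epsilon)$,
\begin{equation}\label{eq:log}
|\Phi|\le\epsilon\ \text{ on }[t_1-\tau,t_1]\qquad\Longrightarrow\qquad N(\tau)\le C\epsilon L .
\end{equation}
Let $K,K_1>0$ be constants to be chosen, assume $K\epsilon\le1$, and define
\[
\chi(x)=K\epsilon+1-e^{-\mathrm{dist}(x,I)},
\]
with $\mathrm{dist}(x,\emptyset)=\infty$. Then $K\epsilon\le\chi\le2$, and $\chi=K\epsilon$ on $I$. Outside $\bar I$ we have $|\chi'|,|\chi''|\le1$ and $(\chi')^2\ge1-2\chi$. At the endpoints of $I$, $\chi'$ jumps upward. Writing $\chi$ for $\chi(X_t)$, fix a sign $\iota=\pm1$ and set
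\[
U=\iota\Psi+\frac{\chi\Phi^2}{\epsilon}+K_1\epsilon\chi\log\frac{\chi}{K\epsilon}.
\]
Then $|U-\iota\beta\Delta|\le C\epsilon L$. As $U$ is nondecreasing in $\chi$, the local-time terms in the It\^o--Tanaka formula for $U$ are nondecreasing. The martingale integrand $\upsilon$ of $U$ satisfies
\begin{equation}\label{eq:ups}
|\upsilon-\iota\psi|\le2\chi|\varphi|+C\epsilon L\,\one_{\{X\notin I\}},
\end{equation}
and its drift satisfies
\[
\cD U\ge\iota\cD\Psi+\frac{\chi|\varphi|^2}\epsilon-4|\cD\Phi|-2|\varphi|+\frac{K_1\epsilon}{2\chi}\one_{\{X\notin I\}}-C\epsilon L .
\]
By \eqref{eq:ups}, $|p|\le|\psi|+\gamma|\varphi|\le|\upsilon|+(4+\gamma)|\varphi|+C\epsilon L$. Hence \eqref{eq:drifts} gives a constant $C_0$, independent of $K$, $K_1$ and $\epsilon$, such that
\[
\cD U\ge\iota\Gamma+\frac{\chi|\varphi|^2}\epsilon+\frac{K_1\epsilon}{2\chi}\one_{\{X\notin I\}}
-C_0\big(|\varphi|+|\upsilon|+|\Delta|+\one_\cB\big)-C\epsilon L .
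\]
Use $C_0|\varphi|\le\frac{\chi|\varphi|^2}{2\epsilon}+\frac{C_0^2\epsilon}{2\chi}$, and choose $K_1=C_0^2$ and $K=C_0^2/(2c_0)$. This yields
\begin{equation}\label{eq:Q}
\cD U\ge Q-C_0(|\upsilon|+|\Delta|)-C\epsilon L,\qquad
Q:=\iota\Gamma-c_0\one_{\{X\in I\}}-C_0\one_\cB+\frac{\chi|\varphi|^2}{2\epsilon}.
\end{equation}
The sum of the first three terms of $Q$ is at least $-C_1$, where $C_1$ does not depend on $\epsilon$.

Suppose that $\iota\Delta\ge\epsilon L$ and $Q<0$. We claim that $|\upsilon|\ge\epsilon$ when $\epsilon_0$ is small. First, $Q<0$ implies $\chi|\varphi|\le\sqrt{2C_1\chi\epsilon}$. There are two cases.
\begin{itemize}
\item Let $X\notin I$. Then we are in $\cB$, since otherwise $\Gamma=0$ and $Q\ge0$. By \eqref{eq:ups}, $|\upsilon|\ge\delta_1-C\sqrt\epsilon-C\epsilon L\ge\epsilon$.
\item Let $X\in I$. Then $|\psi|\ge\min\{\delta_1,\delta\epsilon L\}$. Indeed, otherwise we are off $\cB$ and $\kappa\Delta+\psi^1$ has the sign of $\iota\kappa$, so that $\iota\Gamma\ge c_0$ and $Q\ge0$. Since $\chi=K\epsilon$, \eqref{eq:ups} gives $|\upsilon|\ge\min\{\delta_1,\delta\epsilon L\}-C\epsilon\ge\epsilon$.
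\end{itemize}
This proves the claim. Therefore $Q\ge-C_1|\upsilon|/\epsilon$ on $\{\iota\Delta\ge\epsilon L\}$, and on this set \eqref{eq:Q} gives
\[
\cD U\ge-(C_0+C_1/\epsilon)|\upsilon|-C_0N(\tau)-C\epsilon L .
\]
Change measure with the bounded Girsanov kernel $(C_0+C_1/\epsilon)\upsilon/|\upsilon|$, taken to be $0$ where $\upsilon=0$. Under the new measure, the bounded process $U_s+(C_0N(\tau)+C\epsilon L)s$ is a submartingale for as long as $\iota\Delta_s\ge\epsilon L$. Start at $t\in[t_1-\tau,t_1]$ and stop when $\iota\Delta\le\epsilon L$, which happens by time $t_1$. We obtain
\[
\iota\beta\Delta_t\le C\epsilon L+C_0\tau N(\tau).
\]
Taking both signs and $\tau_0\le1/(2C_0)$ proves \eqref{eq:log}.

\medskip\noindent
\emph{Step 4: conclusion.} Since $N(\tau)\le C\tau$, we may reduce $\tau_0$ so that the values of $\epsilon$ used below do not exceed $\epsilon_0$.

If $b=0$, then \eqref{eq:Phi} allows $\epsilon=C\Theta(\tau)$ in \eqref{eq:log}. Thus $\Theta'\le C\Theta\log(1/\Theta)$ a.e.\ where $\Theta>0$. As $\Theta(0)=0$, Osgood's criterion gives $\Theta=0$ for $\tau\le\tau_0$. The constants do not change when $t_1$ is lowered, so finitely many repetitions prove (i).

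For general $b$, we have $\Theta(\tau)\le\tau N(\tau)$. If $N(\tau)>0$, then \eqref{eq:Phi} allows $\epsilon=C\tau\sqrt{N(\tau)}$. For every $\alpha'\in(0,1)$, \eqref{eq:log} gives $N(\tau)\le C_{\alpha'}\big(\tau\sqrt{N(\tau)}\big)^{1-\alpha'}$. Hence $N(\tau)\le C_{\alpha'}\tau^{2(1-\alpha')/(1+\alpha')}$, and taking $\alpha'$ small proves (ii). \qed

\end{document}
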